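\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks

\begin{document}

\title{When Is Equidistant Sampling Age-Optimal, and What Is Feedback Worth, in a Stationary Content-Blind Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a sampler that has an average rate budget $f$ and updates a monitor through a network in which transmissions are free. For one slotted link with independent erasures, it is known that equidistant sampling minimizes the age and that feedback is useless. We determine how far this phenomenon extends. We allow any topology, memory and feedback, provided that the network is stationary and ergodic, has a finite mean delay, and is content-blind, i.e., sampling affects neither its delays nor what can be observed about them. In continuous time, we prove an all-or-nothing law: equidistant sampling is optimal at every budget if the conditional mean of the delay given the feedback is constant, and at no budget otherwise. A single link with acknowledgments is in the first case only if its successes are Poisson. We give a sharp upper bound on the value of feedback at every budget, and we find its exact asymptotics as $f\to0$ and as $f\to\infty$. For networks with a stochastic intensity, we give an explicit policy whose gain over equidistant sampling is $f/2$ times the variance of its own inter-sample times. For networks driven by an observed finite Markov chain, we construct a deterministic optimal policy for every budget.
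\end{abstract}

\section{Introduction}
We consider a status update system in which taking a sample is expensive and forwarding it is free. A sampler may take $f$ samples per unit time on average. A transmitter keeps sending the latest sample into a network, and the goal is to minimize the \emph{age of information} \cite{survey} of a monitor. The sampler can follow a timer with period $T=1/f$, or it can react to feedback. We ask when the timer is optimal, how much it loses when it is not, and what should replace it.

Banerjee and Ulukus \cite{source} posed this problem for a single slotted link with i.i.d.\ erasures. They found that a mixture of at most two equidistant policies is optimal, so that the sampler needs neither the feedback nor the erasure probability. This is in contrast to non-preemptive servers, for which the optimal sampler waits for a delivery and then applies an age threshold \cite{sun2017,suncyr}. The subsequent works \cite{inst,delayed} add a transmission constraint and delayed feedback to the erasure link.

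In the literature, deterministic arrivals are known to be the best renewal input of a preemptive exponential server \cite{soysal}; see \cite{talak} for other queues. Optimality equations for a single preemptive server with i.i.d.\ service times are derived in \cite{li}. For networks with a given input process, \cite{yates} obtains additive decompositions of the age, and \cite{bedewy} studies optimal forwarding. Threshold structures are known for gossip networks with sampling and transmission costs \cite{hasan}, and for Markov channels with a power constraint \cite{tang}. The role of feedback under a transmission constraint is examined in \cite{feng,munari}. To the best of our knowledge, no earlier work characterizes the networks for which equidistant sampling is optimal among all feedback policies, or determines the value of feedback to a rate-constrained sampler under general channel memory.

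We do both for all stationary, ergodic, content-blind networks with a finite mean delay. Let $R$ be the time that the present content of the transmitter, or something fresher, needs to reach the monitor. Let $d$ be its mean, and let $r$ be its conditional mean given the feedback. Equidistant sampling has age $d+T/2$. We denote by $G(f)$ the amount by which the optimal age is smaller. In continuous time, our results are as follows.
\begin{itemize}
\item If $r$ is constant, then $G(f)=0$ for every $f$. Otherwise, $G(f)>0$ for every $f$ (Theorem~\ref{th:main}). Equidistant sampling is optimal for all age penalties if and only if $R$ is independent of the feedback (Theorem~\ref{th:pen}). This holds in every network of independent Poisson links, even when the sampler sees the ages of all the nodes.
\item The value of feedback satisfies (Theorem~\ref{th:value})
\begin{align*}
\lim_{f\to0}G(f)=d-\operatorname*{ess\,inf} r,\qquad \lim_{f\to\infty}2fG(f)=1-\big(\E\sqrt W\big)^2,
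\end{align*}
where $W$ is the predicted rate at which postponing a sample postpones its delivery. Thus, scarce samples are best spent at the most favorable moments, whereas plentiful samples are best spread by a square-root rule. We also give an upper bound on $G(f)$ that is sharp for every $f$ and every law of $W$.
\item If the network has a stochastic intensity, then an explicit policy has age exactly $d+T/2-V/(2T)$, where $V$ is the variance of its inter-sample times (Theorem~\ref{th:clock}). A renewal sampler that ignores the network has age $d+T/2+V/(2T)$, so this policy reverses the sign of the inspection paradox.
\item If the network is driven by an observed finite Markov chain, then it is optimal to apply one threshold per state to the time since the last sample (Theorem~\ref{th:markov}). This policy uses neither randomization nor the age of the monitor.
\end{itemize}
In slotted time, we recover the optimal age for the model of \cite{source} and prove a converse. Among stationary ergodic erasure links with acknowledgments and a finite mean delay, equidistant sampling is optimal at all budgets only for i.i.d.\ erasures (Theorem~\ref{th:slot}).

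Note that a server that restarts a general service time whenever a sample is taken is not content-blind. That extension, which is suggested in \cite{source}, is not treated here. Our proofs borrow ideas from high-resolution quantization \cite{gray}, systematic sampling \cite{madow} and Root's embedding \cite{root,rost,gassiat}, and we indicate where each is used.

\section{System Model}
\textit{Network:} Let $(\theta_t)_{t\in\mathbb R}$ be a jointly measurable, measure-preserving and ergodic flow of time shifts on a probability space. For a random variable $v$, we write $v_t=v\circ\theta_t$. We use the standard fact that $t\mapsto v_t$ is continuous in $L^1$ when $v$ is integrable. A network is a random variable $R\ge0$, with $d=\E R<\infty$, such that
\begin{align}
\Gamma(t)=t+R_t
\end{align}
is nondecreasing and right-continuous. Here, $\Gamma(t)$ is the first time at which the monitor receives content that left the transmitter after time $t$. We set $\Gamma(\infty)=\infty$.

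For example, take a finite graph whose links have jointly stationary and ergodic sequences of successful transmissions, and let each node always forward its freshest packet. Then, $\Gamma(t)$ is the earliest arrival time over all time-respecting paths that leave the transmitter after $t$. The links may be correlated with each other and over time.

\textit{Feedback:} The information about the network available at time $t$ is $\F_t=\theta_t^{-1}\F_0$, where $\F_0$ contains the null sets and $\F_t$ is nondecreasing in $t$. This covers instantaneous, delayed or noisy acknowledgments, channel state information, and forecasts. If $\F_t$ contains the history of all the links, then the sampler knows the age of every node. The network is content-blind in that $R$ and $(\F_t)$ do not depend on the sampling policy. In particular, the transmitter keeps sending, and observing the outcomes, after its packet has been delivered. We define
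\begin{align}
r=\E[R\,|\,\F_0],\qquad r_*=\operatorname*{ess\,inf}r.
\end{align}

\textit{Policy:} A policy $\pi$ is a sequence of sampling times $0=S_0\le S_1\le\cdots$ in $[0,\infty]$, with $S_i\to\infty$. The times may depend measurably on an independent random seed, and for each value of the seed they are $(\F_t)$-stopping times. Statements about stopping times are applied with the seed fixed. We write $X_i=S_i-S_{i-1}$ and $N(H)=\#\{i\ge0:S_i<H\}$. The age of the monitor is
\begin{align}
\Delta(t)=t-\max\big(\{0\}\cup\{S_i:\Gamma(S_i)\le t\}\big).
\end{align}

For a budget $f\in(0,\infty)$, with $T=1/f$, we consider the problem
\begin{align}\label{eq:prob}
J^*(f)=\inf_\pi\ J(\pi),\qquad J(\pi)=\limsup_{H\to\infty}\frac1H\E\int_0^H\Delta(t)\,dt,
\qquad\textrm{s.t.}\quad\limsup_{H\to\infty}\frac{\E N(H)}H\le f.
\end{align}
The equidistant policy $\pi_E$ has $S_i=iT$, and $G(f)=J(\pi_E)-J^*(f)$. A \emph{penalty} is a nondecreasing left-continuous function $g$ on $[0,\infty)$ with $g(0)=0$. We define $J_g(\pi)$ by replacing $\Delta(t)$ with $g(\Delta(t))$ in (\ref{eq:prob}).

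\section{Optimal Policy}
We first rewrite the age in a form in which the age of the monitor is no longer a state. For $u,t,H>0$, let
\begin{align}
\sigma(u)=\min\{S_i:S_i\ge u\},\qquad A(t)=t-\max\{S_i:S_i<t\},\qquad X_i^H=S_i\wedge H-S_{i-1}\wedge H .
\end{align}
Note that $\sigma(u)$ is a stopping time. The process $A$ is adapted and left-continuous, and hence predictable.

\begin{lemma}\label{lem:area}
For every policy, $J(\pi)=\limsup_{H\to\infty}\E C_H/H$, where
\begin{align}
C_H&=\int_0^H\big(\Gamma(\sigma(u)\wedge H)-u\big)du\label{eq:c1}\\
&=\sum_{i\ge1}\Big(\tfrac12(X_i^H)^2+X_i^HR_{S_i\wedge H}\Big)\label{eq:c2}\\
&=\int_0^HR_u\,du+\int_{(0,H]}A(t)\,d\Gamma(t).\label{eq:c3}
\end{align}
\end{lemma}

\begin{proof}
Integrating (\ref{eq:c1}) over each inter-sample interval gives (\ref{eq:c2}). The integrand in (\ref{eq:c1}) is $R_u$ plus the $d\Gamma$-measure of $(u,\sigma(u)\wedge H]$, and the set $\{u>0:u<t\le\sigma(u)\}$ has length $A(t)$. This gives (\ref{eq:c3}).

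Since $\Gamma$ is nondecreasing, for $0<u\le t$ we have
\begin{align}\label{eq:dual}
\Delta(t)>t-u\iff\Gamma(\sigma(u))>t.
\end{align}
Integrating over $u$ and $t$ gives $\int_0^H\Delta\,dt=\int_0^H(\Gamma(\sigma(u))\wedge H-u)\,du$. The integrand of (\ref{eq:c1}) exceeds this integrand by an amount in $[0,R_H]$, and the two agree unless $\Gamma(\sigma(u))>H$. By (\ref{eq:dual}),
\begin{align*}
0\le C_H-\int_0^H\Delta\,dt\le R_H\Delta(H).
\end{align*}
This settles the case $J(\pi)=\infty$. Suppose that $J(\pi)<\infty$. The age grows with slope at most one, so $\Delta(H)^2\le2\int_0^H\Delta\,dt$. Thus, $\Delta(H)/H$, which lies in $[0,1]$, tends to zero in probability. The variables $R_H$ are identically distributed and hence uniformly integrable, so $\E[R_H\Delta(H)]=o(H)$.
\end{proof}

Suppose that $iT\le S_i\le(i+1)T$ for all $i$. Such a policy is feasible. As $R_{S_i}\le T+R_{(i+1)T}$, the terms of (\ref{eq:c2}) have bounded means, and
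\begin{align}\label{eq:near}
J(\pi)=\limsup_{n\to\infty}\frac1{nT}\sum_{i=1}^n\E\Big[\tfrac12X_i^2+X_iR_{S_i}\Big].
\end{align}
In particular, $J(\pi_E)=d+T/2$ in every network.

In the next lemma, we pass from fixed times to stopping times.

\begin{lemma}\label{lem:stop}
For every bounded stopping time $\sigma\ge0$, we have $\E[R_\sigma|\F_\sigma]\ge r_*$. If $R$ is independent of $\F_0$, then for every stopping time $\sigma\ge0$, the conditional law of $R_\sigma$ given $\F_\sigma$ is the law of $R$ on $\{\sigma<\infty\}$.
\end{lemma}

\begin{proof}
Let $\sigma\le K$, let $B\in\F_\sigma$, and let $\sigma_n=2^{-n}\lceil2^n\sigma\rceil$. As $B\cap\{\sigma_n=t\}\in\F_t$ and $\E[R_t|\F_t]=r_t\ge r_*$, we have $\E[R_{\sigma_n};B]\ge r_*\PP(B)$. Now, let $n\to\infty$, using right-continuity and $R_{\sigma_n}\le\Gamma(K+1)$. Under independence, the same argument gives $\E[h(R_\sigma);B]=\E[h(R)]\PP(B)$ for bounded continuous $h$. For an unbounded $\sigma$, apply this to $\sigma\wedge K$ on $B\cap\{\sigma\le K\}$, and let $K\to\infty$.
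\end{proof}

Each $X_i^H$ is $\F_{S_i\wedge H}$-measurable. These variables sum to $H$, and at most $N(H)$ of them are nonzero, so $\sum_i(X_i^H)^2\ge H^2/N(H)$. Thus, (\ref{eq:c2}), Lemma~\ref{lem:stop} and Jensen's inequality give
\begin{align}\label{eq:lb}
J^*(f)\ge r_*+\frac T2 .
\end{align}
Without feedback, $r_*=d$, and $\pi_E$ is optimal. Therefore, $G(f)$ is exactly the value of feedback.

\medskip
\textit{When equidistant sampling is optimal:} For $t\ge0$ and $v\in L^1(\F_0)$, let $P_tv=\E[v_t|\F_0]$. By the tower property, $(P_t)$ is a semigroup. It is strongly continuous, contracts the $L^1$ norm and preserves means. The next lemma is the main step. Its hypothesis will express that it never pays to postpone a single sample.

\begin{lemma}\label{lem:rigid}
Let $a$ and $b$ be twice continuously differentiable near $T$, with $b(T)>0$ and $\kappa=Tb'(T)/b(T)\in[0,1]$. Let $z\in L^1(\F_0)$, and suppose that for each sufficiently small $\delta>0$, almost surely,
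\begin{align}\label{eq:Y}
Y_\delta={}&a(T+\delta)+a(T-\delta)-2a(T)\nonumber\\
&+b(T+\delta)P_\delta z-b(T)z+\big(b(T-\delta)-b(T)\big)P_Tz\ \ge0 .
\end{align}
Then, $z$ is almost surely constant.
\end{lemma}

\begin{proof}
We first show that, for any $\kappa\in[0,1]$, every solution $v\in L^1(\F_0)$ of
\begin{align}\label{eq:harm}
v=\frac\kappa T\int_0^TP_sv\,ds
\end{align}
is constant. If $\kappa<1$, then $\|v\|_1\le\kappa\|v\|_1$, so $v=0$. If $\kappa=1$, let $\chi(x)=\sqrt{1+x^2}$. Since $\chi'(v)$ is bounded and $\F_0$-measurable, stationarity and (\ref{eq:harm}) give
\begin{align*}
\int_0^T\E\big[\chi(v_s)-\chi(v)-\chi'(v)(v_s-v)\big]ds=0 .
\end{align*}
By strict convexity, $v_s=v$ almost surely for almost every $s\in(0,T)$. By $L^1$-continuity and the flow property, this holds for every $s$. Hence, $v$ is constant by ergodicity.

Now, the mean of $Y_\delta$ is the second difference of the function $a+b\,\E z$ at $T$, which is $O(\delta^2)$. Since $Y_\delta\ge0$, we obtain $\|Y_\delta\|_1=O(\delta^2)$. Dividing (\ref{eq:Y}) by $\delta$ and letting $\delta\downarrow0$, we get
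\begin{align*}
\frac{P_\delta z-z}\delta\longrightarrow v:=\frac\kappa T(P_Tz-z)\quad\text{in }L^1 .
\end{align*}
Therefore, for every $t>0$,
\begin{align*}
\int_0^tP_sv\,ds=\lim_{\delta\downarrow0}\frac1\delta\Big(\int_t^{t+\delta}P_sz\,ds-\int_0^\delta P_sz\,ds\Big)=P_tz-z .
\end{align*}
Taking $t=T$ shows that $v$ solves (\ref{eq:harm}). Thus, $v=\E v=0$, and $P_tz=z$ for all $t$. Then, $z$ solves (\ref{eq:harm}) with $\kappa=1$, so it is constant.
\end{proof}

\begin{theorem}\label{th:main}
The following are equivalent: (a) $\pi_E$ is optimal for (\ref{eq:prob}) at some budget; (b) $\pi_E$ is optimal at every budget; (c) $r=d$ almost surely.
\end{theorem}

\begin{proof}
By (\ref{eq:lb}), (c) implies (b), and (b) implies (a). Assume (a), and fix $0<\delta<T$ and $B\in\F_0$. Consider the policy with $S_i=iT$ for even $i$, and $S_i=iT+\delta\,\bm1_B\circ\theta_{iT}$ for odd $i$. By (\ref{eq:near}) and stationarity, its age is
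\begin{align}\label{eq:pert}
J(\pi_E)+\frac{\E[Y_\delta;B]}{2T},
\end{align}
where $Y_\delta$ is formed with $a(x)=x^2/2$, $b(x)=x$ and $z=r$. Taking $B=\{Y_\delta<0\}$ shows that $Y_\delta\ge0$ almost surely. Lemma~\ref{lem:rigid} gives (c).
\end{proof}

Next, we obtain the corresponding law for the whole distribution of the age.

\begin{theorem}\label{th:pen}
The following are equivalent: (a) at some budget, $\pi_E$ minimizes $J_g$ for every penalty $g$; (b) the same holds at every budget; (c) $R$ is independent of $\F_0$. In this case, the minimum is $\E g(R+TU)$, where $U$ is uniform on $(0,1)$ and independent of $R$.
\end{theorem}

\begin{proof}
Assume (c). Fix a feasible policy and $x\ge0$, and let $R'$ be a copy of $R$ that is independent of everything else. By (\ref{eq:dual}) and Lemma~\ref{lem:stop}, for $u>0$,
\begin{align}\label{eq:tail}
\PP(\Delta(u+x)>x)=\PP(\sigma(u)-u+R'>x).
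\end{align}
For $0\le y\le x$, the set $\{u\in(0,H]:\sigma(u)-u\le y\}$ has length at most $\min\{H,yN(H+x+1)\}$. Conditioning on $R'$, we get
\begin{align*}
\liminf_{H\to\infty}\frac1H\int_0^H\PP(\Delta(t)>x)\,dt\ge1-\E\min\{1,f(x-R')^+\}=\PP(R+TU>x).
\end{align*}
Since $g(y)=\int_{[0,\infty)}\bm1_{y>x}\,dg(x)$, Fatou's lemma gives $J_g(\pi)\ge\E g(R+TU)$. Under $\pi_E$, (\ref{eq:tail}) is $T$-periodic in $u$, with average $\PP(R+TU>x)$. Also, $\Delta(t)\le x$ for $t\le x$. Hence, $\int_0^H\PP(\Delta(t)>x)\,dt\le(H+T)\PP(R+TU>x)$, and $\pi_E$ attains the bound. This proves (b), which implies (a).

Assume (a), and take $g(x)=1-e^{-\eta x}$ with $\eta>0$. By (\ref{eq:dual}),
\begin{align*}
\int_0^Hg(\Delta(t))\,dt=\int_0^Hg\big(\Gamma(\sigma(u))\wedge H-u\big)du.
\end{align*}
Removing the truncation at $H$ from the integrand changes the right side by at most $1/\eta$. The interval $(S_{i-1},S_i]$ then contributes $X_i-b(X_i)e^{-\eta R_{S_i}}$, where $b(x)=(1-e^{-\eta x})/\eta$. Thus, (\ref{eq:pert}) holds for $J_g$, with this $b$, with $a(x)=x$, and with $z=-\E[e^{-\eta R}|\F_0]$. Here, $\kappa=\eta T/(e^{\eta T}-1)\in(0,1)$. By Lemma~\ref{lem:rigid}, $\E[e^{-\eta R}|\F_0]$ is constant for every $\eta>0$. The uniqueness of Laplace transforms gives (c).
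\end{proof}

\begin{corollary}\label{cor:poisson}
Suppose that each link delivers instantaneously at the epochs of a simple point process, and that $\F_t$ is the history of all the epochs up to time $t$.
\begin{enumerate}
\item In any finite graph of independent Poisson links, $\pi_E$ minimizes every penalty at every node reachable from the transmitter, at every budget.
\item For a single stationary ergodic link with $d<\infty$, the policy $\pi_E$ minimizes the average age at some budget if and only if the link is Poisson.
\end{enumerate}
\end{corollary}

\begin{proof}
With Poisson links, $R$ is a function of the epochs after time $0$, so Theorem~\ref{th:pen} applies. For a single link, $R>0$ is the first epoch after time $0$. Suppose that $r=d$, fix $B\in\F_0$, and let $m(x)=\E[(R-x)^+;B]$. On the event $\{R>x\}\in\F_x$, we have $R_x=R-x$. Hence, $m(x)=d\,\PP(R>x,B)$, which equals $-d\,m'(x)$ for almost every $x$. Therefore, $\PP(R>x,B)=e^{-x/d}\PP(B)$, i.e., $R$ is exponential and independent of $\F_0$. Applying Lemma~\ref{lem:stop} at the successive epochs shows that the gaps are i.i.d.\ exponential.
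\end{proof}

\begin{remark}
When $r$ is constant, the measure $d\Gamma$ in (\ref{eq:c3}) sees the time average of every predictable process. This is a counterpart of the lack of bias condition of \cite{melamed}. The last step of Corollary~\ref{cor:poisson} is close to Watanabe's characterization of the Poisson process \cite{watanabe}.
\end{remark}

\medskip
\textit{The value of feedback:} By (\ref{eq:c3}), staleness at the transmitter is charged against $d\Gamma$. We now define the predicted density of this charge. Let
\begin{align}
W^n=2^n\E\big[\Gamma(2^{-n})-\Gamma(0)\,\big|\,\F_0\big],\qquad w^n(t)=W^n_{k2^{-n}}\quad\text{for }k2^{-n}<t\le(k+1)2^{-n}.
\end{align}
Note that $W^n\ge0$ and $\E W^n=1$. On $(0,1]\times\Omega$, consider the probability measures $dt\,d\PP$ and $d\Gamma\,d\PP$. The sets $(k2^{-n},(k+1)2^{-n}]\times B$, with $B\in\F_{k2^{-n}}$, generate a $\sigma$-field on which $w^n$ is the density of the second measure with respect to the first. These $\sigma$-fields increase to the predictable $\sigma$-field. By the convergence theorem for Radon--Nikodym martingales \cite[Sec.~4.3]{durrett}, $w^n$ converges $dt\,d\PP$-almost everywhere to the density $w$ of the absolutely continuous part of $d\Gamma\,d\PP$ on the predictable $\sigma$-field. The same holds on each interval $(k,k+1]$, with the same laws. Consequently,
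\begin{align}\label{eq:w}
\E\int_{(0,H]}A\,d\Gamma\ge\E\int_0^HA(t)w(t)\,dt .
\end{align}
We denote by $W$ a random variable with the law of $w$ on $(0,1]\times\Omega$. It is the limit in law of $W^n$, and $\E W\le1$. We denote by $W'$ an independent copy of $W$.

\begin{theorem}\label{th:value}
In every network, and for every $f$,
\begin{align}\label{eq:ub}
G(f)\le\min\Big\{d-r_*,\ \frac{1-\E\min\{W,W'\}}{2f}\Big\}.
\end{align}
For every $f$ and every law of $W\ge0$ with mean at most one, there is a network for which $G(f)$ equals both terms in (\ref{eq:ub}). Moreover, in every network,
\begin{align}
\lim_{f\to0}G(f)&=d-r_*,\label{eq:low}\\
\lim_{f\to\infty}2fG(f)&=1-\big(\E\sqrt W\big)^2.\label{eq:high}
\end{align}
\end{theorem}

\begin{proof}
\textit{The upper bound.} The first term comes from (\ref{eq:lb}). For the second, take a feasible policy and an integer $H$. Under $dt\,d\PP$ on $(0,H]$, the set $\{w>y\}$ has measure $H\PP(W>y)$, and the set $\{A\le x\}$ has measure at most $x\E N(H)$. Hence,
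\begin{align*}
\E\int_0^HAw\,dt\ge\int_0^\infty\!\!\int_0^\infty\big(H\PP(W>y)-x\E N(H)\big)^+dx\,dy=\frac{H^2\,\E\min\{W,W'\}}{2\E N(H)} .
\end{align*}
With (\ref{eq:c3}) and (\ref{eq:w}), this gives $J^*(f)\ge d+\E\min\{W,W'\}/(2f)$.

\textit{Sharpness.} Let $\Omega=[0,T)$ carry the uniform law and the rotation flow, and let the sampler know the phase $\omega$. Let $h$ be a nonincreasing function on $(0,T)$ with the prescribed law, and set $R(\omega)=\int_\omega^T(1-h(s))\,ds$. This is nonnegative, since the average of $h$ over $(\omega,T)$ is at most one. The function $\Gamma$ has slope $h$ and a nonnegative jump at phase zero, so $W$ has the prescribed law. Sampling once per period at phase $T-\epsilon$ gives age $T/2+R(T-\epsilon)\le T/2+\epsilon$. Thus, $r_*=0$ and $G(f)=d$. Finally,
\begin{align*}
d=\frac1T\int_0^Ts(1-h(s))\,ds=\frac T2\big(1-\E\min\{W,W'\}\big).
\end{align*}

\textit{Low rates.} Fix $\epsilon>0$, and let $B$ be the event that $r_t\le r_*+\epsilon$ for some rational $t\ge0$. It has positive probability, and $\theta_s^{-1}B\subseteq B$ for rational $s\ge0$. By stationarity and $L^1$-continuity, $B$ is invariant up to null sets, so $\PP(B)=1$. For a finite set of nonnegative rationals with maximum $K$, let $\tau$ be its first element $t$ with $r_t\le r_*+\epsilon$, and let $\tau=K$ if there is none. The probability that there is none can be made arbitrarily small, and the $r_t$ are uniformly integrable. Hence, we can choose the set so that $\E R_\tau=\E r_\tau\le r_*+2\epsilon$.

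For $T>K$, use $S_i=iT+\tau\circ\theta_{iT}$ for $i\ge1$. For $i\ge2$, the variable $X_i-T$ has mean zero and absolute value at most $K$. By (\ref{eq:near}),
\begin{align}\label{eq:lowach}
J^*(f)\le\frac T2+\frac{K^2}{2T}+\Big(1+\frac KT\Big)(r_*+2\epsilon).
\end{align}
Letting $T\to\infty$ and then $\epsilon\to0$, and using (\ref{eq:lb}), we get (\ref{eq:low}).

\textit{High rates, achievability.} Let $\beta=\E\sqrt W$ and $\beta_n=\E\sqrt{W^n}>0$. As $\sqrt{W^n}$ is bounded in $L^2$, we have $\beta_n\to\beta$. We need to show that $f(J^*(f)-d)\to\beta^2/2$. Fix $n$, let $\delta=2^{-n}$, and let $f>2^n$. At time $k\delta$, the sampler computes
\begin{align*}
\nu_k=(f-2^n)\sqrt{W^n_{k\delta}}\big/\beta_n .
\end{align*}
It samples at $k\delta$, and at those times $k\delta+(U+j)/\nu_k$, $j\ge0$, that precede $(k+1)\delta$, where $U$ is a uniform seed. The expected number of samples per block is $1+\delta\E\nu_k=f\delta$, so the policy is feasible. Given the network, the mean of $A(t)$ on $(k\delta,(k+1)\delta]$ is at most $1/(2\nu_k)$. On $\{\nu_k=0\}$, the measure $d\Gamma$ almost surely gives no mass to this block. Conditioning on $\F_{k\delta}$ in (\ref{eq:c3}), we get
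\begin{align*}
J^*(f)-d\le\E\Big[\frac{W^n}{2\nu_0};\,W^n>0\Big]=\frac{\beta_n^2}{2(f-2^n)} .
\end{align*}
Letting $f\to\infty$ and then $n\to\infty$ gives $\limsup f(J^*(f)-d)\le\beta^2/2$.

\textit{High rates, converse.} Fix $n$ and $K,\eta>0$. Let $c(t)=w^n(t)\wedge K$, and let $\epsilon_n=\E\int_0^1|c-w\wedge K|\,dt$, which tends to zero as $n\to\infty$. Take a feasible policy, add samples at all multiples of $2^{-n}$, and let $\tilde A\le A$ be the resulting time since the last sample. For an integer $H$,
\begin{align*}
f\,\E\int_0^HAw\,dt\ge\E\int_0^H(f\tilde A\wedge K)\,c\,dt-K\epsilon_nH .
\end{align*}
There are at most $N(H)+2^nH$ inter-sample intervals in $(0,H]$, and $c$ is constant on each of them. On an interval of length $X$,
\begin{align*}
c\int_0^X(fs\wedge K)\,ds+\frac\eta f\ge X\min\Big\{\sqrt{2\eta c},\ \frac{Kc}2\Big\}.
\end{align*}
If $fX\le K$, this follows from the arithmetic-geometric mean inequality. Otherwise, it holds because the integral is at least $KX/2$. We sum over the intervals and use (\ref{eq:c3}) and (\ref{eq:w}) to obtain
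\begin{align*}
f(J^*(f)-d)\ge\E\min\Big\{\sqrt{2\eta(W^n\wedge K)},\ \frac{K(W^n\wedge K)}2\Big\}-K\epsilon_n-\eta\Big(1+\frac{2^n}f\Big).
\end{align*}
Let $f\to\infty$, then $n\to\infty$, and then $K\to\infty$. This gives $\liminf f(J^*(f)-d)\ge\sqrt{2\eta}\,\beta-\eta$. The supremum over $\eta>0$ is $\beta^2/2$, which proves (\ref{eq:high}).
\end{proof}

\begin{remark}
The factor $(\E\sqrt W)^2$ equals $e^{-D_{1/2}}$, where $D_{1/2}$ is the R\'enyi divergence of order $1/2$ between $dt\,d\PP$ and $d\Gamma\,d\PP$ on the predictable $\sigma$-field. The square-root rule is analogous to the optimal point density in high-resolution quantization \cite{gray}. Also, $J^*(f)\ge\max\{d,T/2\}$ by (\ref{eq:c3}) and (\ref{eq:lb}), so $J(\pi_E)\le2J^*(f)$. The sharpness example with $W=0$ attains this factor.
\end{remark}

\medskip
\textit{An explicit improvement:} We say that the network has an intensity $\lambda$ if $\lambda\ge0$ is $\F_0$-measurable and, with $\Lambda(t)=\int_0^t\lambda_s\,ds$,
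\begin{align}
\E[\Gamma(t)-\Gamma(0)\,|\,\F_0]=\E[\Lambda(t)\,|\,\F_0]\quad\text{for all }t>0.
\end{align}
Then, $\E\lambda=1$, and $W$ has the law of $\lambda$, since $W^n\to\lambda$ in $L^1$. By the monotone class theorem, $d\Gamma$ can be replaced with $d\Lambda$ in the expected integral of any nonnegative predictable process.

Let $M(t)=(t+\Lambda(t))/2$, which is adapted, continuous and strictly increasing. With a uniform seed $U$, we define the policy $\pi_B$ by $M(S_i)=(i-1+U)T$ for $i\ge1$. This is systematic sampling \cite{madow} in the clock $M$. After $S_1$, the policy samples whenever the elapsed time and the accumulated intensity, both counted from the last sample, add up to $2T$.

\begin{theorem}\label{th:clock}
Suppose that the network has an intensity $\lambda$. Let $\xi=M^{-1}(T)$ and $V=\frac12\E[(1+\lambda)(\xi-T)^2]$. Then, $\pi_B$ has sampling rate $f$, its inter-sample times have long-run variance $V$, and
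\begin{align}
J(\pi_B)=d+\frac T2-\frac V{2T}.
\end{align}
Moreover, $V>0$ unless $\lambda_T=\lambda$ almost surely. In particular, if the flow is mixing and $r$ is not constant, then $\pi_B$ is strictly better than $\pi_E$ at every budget.
\end{theorem}

\begin{proof}
Given the network, the points $S_1,S_2,\ldots$ have mean measure $f\,dM$, and $X_{i+1}=\xi_{S_i}\le2T$ for $i\ge1$. Also, $S_1\le 2T$. By stationarity,
\begin{align*}
\E N(H)=1+fH,\qquad\E\sum_{i\ge1:\,S_i<H}(X_{i+1}-T)^2=fHV .
\end{align*}
These are the first two claims. The gaps in this sum add up to $H+O(1)$. Expanding the square, we get
\begin{align}\label{eq:wait}
\E\int_0^H(\sigma(u)-u)\,du=\frac12\E\sum_{i\ge1:\,S_i<H}X_{i+1}^2+O(1)=H\Big(\frac T2+\frac V{2T}\Big)+O(1).
\end{align}
For each $u>0$, the variable $M(\sigma(u))-M(u)$ is uniform on $[0,T)$. The indicator of $(u,\sigma(u)]$ is predictable, so
\begin{align*}
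\E[\Gamma(\sigma(u))-u]=d+\E[\Lambda(\sigma(u))-\Lambda(u)]=d+T-\E[\sigma(u)-u].
\end{align*}
The truncation in (\ref{eq:c1}) matters only for $u>H-2T$, and it changes $\E C_H$ by $O(1)$. Hence, (\ref{eq:wait}) gives the age of $\pi_B$.

If $V=0$, then $\xi=T$, so $\int_t^{t+T}\lambda_s\,ds=T$ almost surely for each $t$. Differentiating in $L^1$ at $t=0$ gives $\lambda_T=\lambda$. For a mixing flow, this forces $\lambda=1$. Then, $P_tr=r$ for all $t$, so $r$ solves (\ref{eq:harm}) with $\kappa=1$ and is constant.
\end{proof}

\medskip
\textit{Markov networks:} Suppose that $r=\rho(Z_0)$, where $Z_t=Z\circ\theta_t$ is a right-continuous irreducible Markov chain with respect to $(\F_t)$, with $n$ states. An example is a graph of links with observed Markov-modulated success rates. We denote the generator by $Q$, and the stationary row vector by $p$. By Dynkin's formula, the network has intensity $\lambda(Z_0)$, where $\lambda(z)=1+(Q\rho)(z)\ge0$.

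Let $\mathcal A_f$ be the simplex of nonnegative row vectors $\alpha$ with $\sum_z\alpha_z=f$. We interpret $\alpha_z$ as the rate of the samples taken in state $z$. For $\alpha\in\mathcal A_f$, we define a row vector $\phi^\alpha(a)$, $a\ge0$, and thresholds $\ell_z\in(0,\infty]$ as follows. Start from $\phi^\alpha(0)=0$, and let
\begin{align}\label{eq:ode}
\frac{d}{da}\phi^\alpha_z=\alpha_z+(\phi^\alpha Q)_z\quad\text{for }a<\ell_z,\qquad\phi_z^\alpha(a)=p_z\quad\text{for }a\ge\ell_z,
\end{align}
where $\ell_z$ is the first time at which $\phi_z^\alpha$ reaches $p_z$. This is a linear system with constant coefficients between consecutive thresholds. We set
\begin{align}
\Phi(\alpha)=\sum_z\lambda(z)\int_0^\infty\big(p_z-\phi_z^\alpha(a)\big)da .
\end{align}
The policy $\pi_\alpha$ samples as soon as the time since the last sample is at least $\ell_{Z_t}$.

\begin{theorem}\label{th:markov}
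For every Markov network as above and every $f$, the function $\Phi$ is convex and attains its minimum on $\mathcal A_f$. For any minimizer $\alpha$, the policy $\pi_\alpha$ has sampling rate $f$ and is optimal for (\ref{eq:prob}), and $J^*(f)=d+\Phi(\alpha)$.
\end{theorem}

\begin{proof}
\textit{The age of $\pi_\alpha$.} Fix any $\alpha\in\mathcal A_f$. Start the chain with law $\alpha/f$, and let $\tau=\inf\{a:a\ge\ell_{Z_a}\}$ and $q_z(a)=f\PP(\tau>a,Z_a=z)$. Then, $q(0)=\alpha$. The coordinate $q_z$ solves $q_z'=(qQ)_z$ before $\ell_z$, and it vanishes from $\ell_z$ on. By (\ref{eq:ode}), the right derivative of $\phi^\alpha$ solves the same system, so it equals $q$. Thus, $\phi^\alpha$ is nondecreasing, and $f\E[\tau\wedge a]=\sum_z\phi_z^\alpha(a)\le1$. Hence, $\E\tau\le T$, $q(a)\to0$, and $O=\{z:\ell_z=\infty\}$ is a proper subset of the states.

The vector $e=p-\phi^\alpha(\infty)$ is nonnegative and vanishes outside $O$. Letting $a\to\infty$ in (\ref{eq:ode}) and using $pQ=0$ gives $e_OQ_{OO}=\alpha_O$. By irreducibility, $(-Q_{OO})^{-1}$ exists and is entrywise nonnegative. Therefore, $e_O\le0$, so $\phi^\alpha(\infty)=p$ and $\E\tau=T$. By Dynkin's formula,
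\begin{align}\label{eq:dynkin}
\alpha_z+(\phi^\alpha(a)Q)_z=f\PP(Z_{\tau\wedge a}=z)\ge q_z(a).
\end{align}
Letting $a\to\infty$ shows that $Z_\tau$ has law $\alpha/f$.

Under $\pi_\alpha$, the pairs $(Z_{S_i},S_i)$ form a Markov renewal process. Its gaps are at least $\min_z\ell_z>0$ and have exponential tails. A fixed state with the smallest threshold is reached from every state in one step with positive probability. Hence, $\alpha/f$ is the unique invariant law of the embedded chain. By the renewal-reward theorem and (\ref{eq:c3}), the sampling rate is $1/\E\tau=f$, and
\begin{align*}
J(\pi_\alpha)-d=f\,\E\int_0^\tau a\lambda(Z_a)\,da=\sum_z\lambda(z)\int_0^\infty aq_z(a)\,da=\Phi(\alpha).
\end{align*}

\textit{A comparison principle.} Let $\psi$ be Lipschitz, with $\psi(0)=0$, $\psi\le p$, and $\psi'\le\tilde\alpha+\psi Q$ almost everywhere, for some vector $\tilde\alpha$. We claim that
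\begin{align}\label{eq:comp}
\sum_z\big(\psi_z(a)-\phi^\alpha_z(a)\big)^+\le a\sum_z(\tilde\alpha_z-\alpha_z)^+ .
\end{align}
Let $e=\psi-\phi^\alpha$ and $D=\{z:e_z(a)>0\}$. For $z\in D$, we have $\phi_z^\alpha(a)<p_z$, so $a<\ell_z$. Thus, for almost every $a$, the derivative of the left side of (\ref{eq:comp}) is at most
\begin{align*}
\sum_z(\tilde\alpha_z-\alpha_z)^++\sum_ye_y\sum_{z\in D}Q_{yz}.
\end{align*}
The sum $\sum_{z\in D}Q_{yz}$ is nonpositive for $y\in D$ and nonnegative for $y\notin D$. Hence, the last term is nonpositive, and (\ref{eq:comp}) follows.

By (\ref{eq:dynkin}), we may apply (\ref{eq:comp}) to $\psi=\phi^{\tilde\alpha}$, and to convex combinations of such functions. Therefore, each $\phi_z^\alpha(a)$ is continuous and concave in $\alpha$. It follows that $\Phi$ is convex and, by Fatou's lemma, lower semicontinuous. Thus, it attains its minimum.

\textit{The converse.} Take any feasible policy, and define
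\begin{align*}
\alpha_z^H=\frac1H\E\,\#\{i\ge0:S_i<H,\ Z_{S_i}=z\},\qquad\psi^H_z(a)=\frac1H\E\int_0^H\bm1_{A(t)\le a,\,Z_t=z}\,dt\le p_z .
\end{align*}
For each $i$ with $S_i<H$, let $\tau_i=(S_i+a)\wedge S_{i+1}\wedge H$. We apply Dynkin's formula on each interval $[S_i,\tau_i]$ and sum over $i$, which is allowed as $\E N(H)<\infty$. For almost every $a$, this gives
\begin{align*}
\alpha^H_z+(\psi^H(a)Q)_z&=\frac1H\E\,\#\{i:S_i<H,\ Z_{\tau_i}=z\}\\
&\ge\frac1H\E\,\#\{i:S_i<H,\ \tau_i=S_i+a,\ Z_{\tau_i}=z\}=\frac d{da}\psi_z^H(a).
\end{align*}
Choose a sequence $H\to\infty$ along which $\alpha^H$ converges. By feasibility, the limit is dominated by some $\alpha\in\mathcal A_f$. By (\ref{eq:comp}), $\limsup\psi^H(a)\le\phi^\alpha(a)$ along this sequence. Finally,
\begin{align*}
\frac1H\E\int_{(0,H]}A\,d\Gamma=\sum_z\lambda(z)\int_0^\infty\big(p_z-\psi^H_z(a)\big)da .
\end{align*}
Fatou's lemma and (\ref{eq:c3}) give $J(\pi)\ge d+\Phi(\alpha)$.
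\end{proof}

\begin{remark}
The stopping rule $\tau$ is a Root barrier, and (\ref{eq:ode}) is a finite-state form of the associated obstacle problem \cite{root,rost,gassiat}. Here, the barrier returns the law $\alpha/f$ to itself in mean time $T$. The sampling constraint is therefore met exactly, without a Lagrange multiplier or a truncation of the age.
\end{remark}

\medskip
\textit{Slotted time:} Finally, we return to the setting of \cite{source}. The shifts, the delay $R$ and the sampling times are now integers, $f\le1$, and the age is averaged over integer times. Let $m=\lfloor T\rfloor$, and let $\pi_E$ sample at $S_i=\lceil iT\rceil$, so that its gaps belong to $\{m,m+1\}$. Sampling in every slot is always optimal at $f=1$, so optimality at one budget no longer implies optimality at the others. The rest of Theorem~\ref{th:main} carries over.

\begin{theorem}\label{th:slot}
In every stationary ergodic slotted network with $d<\infty$, the age of $\pi_E$ is $d+m-fm(m+1)/2$. This policy is optimal at every budget if and only if $r$ is constant. For a single erasure link whose feedback consists of the outcomes of all past slots, this holds if and only if the erasures are i.i.d.
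\end{theorem}

\begin{proof}
The integral of the age over a slot exceeds its initial value by $1/2$. Thus, the proof of Lemma~\ref{lem:area}, with integer $H$, shows that the slotted age is $\limsup\E C_H/H-1/2$, with $C_H$ given by (\ref{eq:c2}). Every integer $X$ satisfies $X^2\ge(2m+1)X-m(m+1)$, with equality for $X\in\{m,m+1\}$. The equality case gives the age of $\pi_E$. Summing the inequality over the nonzero $X_i^H$ and using Lemma~\ref{lem:stop}, we see that every feasible policy has age at least $r_*+m-fm(m+1)/2$. Hence, $\pi_E$ is optimal if $r$ is constant.

Otherwise, choose $\epsilon$ with $r_*+2\epsilon<d$. Construct an integer stopping time $\tau\le K$ as in the proof of (\ref{eq:low}), and sample at $\lceil iT\rceil+\tau\circ\theta_{\lceil iT\rceil}$. For $T>K+1$, the bound (\ref{eq:lowach}) holds with $T/2$ replaced by $m-fm(m+1)/2$. Thus, $\pi_E$ is suboptimal for all sufficiently small $f$.

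For a single link, let $I_t$ indicate a success in slot $t$, and let $\F_t$ be generated by $\{I_s:s<t\}$. Then, $R_0=1+(1-I_0)R_1$. If $r=d$, conditioning on $\F_1$ and then on $\F_0$ gives $d=1+d\,\PP(I_0=0|\F_0)$. Hence, $\PP(I_0=1|\F_0)=1/d$, and the $I_t$ are i.i.d. Conversely, for i.i.d.\ erasures, $R$ is independent of $\F_0$.
\end{proof}

\begin{remark}
For i.i.d.\ erasures with success probability $q$, the optimal age is $1/q+m-fm(m+1)/2$. This is the age of the randomized policy of \cite{source}, and the deterministic schedule $\lceil iT\rceil$ attains it as well.
\end{remark}

\section{Numerical Results}
In this section, we evaluate the optimal policy on a continuous-time Gilbert--Elliott link. The link switches between an on state and an off state at rate $\gamma$ in each direction. It delivers at Poisson rate $\mu$ while it is on, and the sampler observes the state. First-step analysis gives $\rho(\mathrm{on})=2/\mu$ and $\rho(\mathrm{off})=2/\mu+1/\gamma$. Thus, $d=2/\mu+1/(2\gamma)$, $\lambda(\mathrm{on})=2$ and $\lambda(\mathrm{off})=0$.

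Postponing a sample from an off period to the end of that period increases neither $N(H)$ nor $\int A\,d\Lambda$. Hence, in the converse of Theorem~\ref{th:markov}, we may take $\alpha_{\mathrm{on}}=f$ and $\alpha_{\mathrm{off}}=0$. Then, (\ref{eq:ode}) gives $\ell_{\mathrm{off}}=\infty$. The optimal sampler waits for a time $\ell$, and then samples at the first instant at which the link is on. With probability $x=(1-e^{-2\gamma\ell})/2$, this requires an additional exponential wait of rate $\gamma$. By (\ref{eq:c2}),
\begin{align}\label{eq:ge}
T=\ell+\frac x\gamma,\qquad J^*(f)=\frac2\mu+\frac T2+\frac{x(2-x)}{2\gamma^2T}.
\end{align}

Table~\ref{tab:1} evaluates (\ref{eq:ge}) for $\gamma=1$ and $\mu=2$. The gain is positive at every budget, in agreement with Theorem~\ref{th:main}. In agreement with Theorem~\ref{th:value}, $G(f)$ approaches $d-r_*=1/2$ at low rates, and $2fG(f)$ approaches $1-(\E\sqrt W)^2=1/2$ at high rates.

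\begin{table}[h]
\centering
\caption{Equidistant and optimal sampling on the on-off link, for $\gamma=1$ and $\mu=2$.}
\label{tab:1}
\begin{tabular}{rrrrrr}
\hline
$\ell$ & $T=1/f$ & $J(\pi_E)$ & $J^*(f)$ & $G(f)$ & $2fG(f)$\\
\hline
0.1 & 0.191 & 1.595 & 1.549 & 0.046 & 0.484\\
0.5 & 0.816 & 1.908 & 1.734 & 0.174 & 0.426\\
1 & 1.432 & 2.216 & 1.953 & 0.263 & 0.368\\
5 & 5.500 & 4.250 & 3.818 & 0.432 & 0.157\\
20 & 20.500 & 11.750 & 11.268 & 0.482 & 0.047\\
\hline
\end{tabular}
\end{table}

\end{document}
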